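# An exponential lower bound for integer-linear reductions of planar s-t max-cut to matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a planar graph with arbitrary real edge weights, a maximum cut can be read off an optimum perfect matching in an associated graph. Liers and Pardella use an associated graph of linear size, and they can also force two nodes $s$ and $t$ onto different sides if these share a face. We determine how far this condition can be relaxed. We consider reductions that solve perfect matching problems on any number of fixed graphs, with edge weights that are integer linear combinations of the input weights, and return the best value. The graphs need be neither planar nor bipartite. Let $d$ be the number of faces needed to get from $s$ to $t$. For every pair of nodes in a square grid with $n$ nodes, the least total size of such a reduction is $2^{\Theta(d+\log n)}$. One separation constraint can thus raise the size from linear to $2^{\Omega(\sqrt n)}$. For MAX-CUT on the $m\times m$ toroidal grid, the least size is $2^{\Theta(m)}$. No complexity assumption is used.

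## 1 Introduction

Polynomial-time methods for MAX-CUT in planar graphs usually rest on matching, from Hadlock [1] and Barahona [2] to Shih, Wu, and Kuo [3]. Liers and Pardella [4] give a particularly economical transformation. They expand the dual of an $n$-node planar graph by Kasteleyn cities [5] and obtain a graph with at most $15n-30$ edges whose perfect matchings describe exactly the cuts. This graph does not depend on the weights.

Their FCE variant forces an edge into the cut. By Corollary 2 of [4], it finds an optimum cut separating $s$ from $t$ precisely when the two nodes lie on a common face. This is a statement about one algorithm. Since the matching routine accepts any graph, a different associated graph might handle all pairs $s,t$.

The same question arises for spin glasses with periodic boundary conditions. On the torus, the matching method of Thomas and Middleton [6] optimizes over four boundary conditions at once and cannot prescribe one of them. Glass and Feder [7] recently used the planar method on toroidal graphs for upper bounds and as a heuristic. For polynomially bounded integer weights, both the toroidal problem and the planar $s$-$t$ problem can be solved in polynomial time with Pfaffians [8].

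In this work, we show that no small associated graph exists for either problem. We allow any collection of fixed graphs whose edge weights are integer linear combinations of the input weights, which may have either sign. For $s$-$t$ cuts in a square grid, polynomial total size is possible if and only if $s$ and $t$ are $O(\log n)$ faces apart. In general, repeating the method of [4] for all cut patterns along a chain of faces is optimal on these grids, up to a constant factor in the exponent.

The closest lower bounds we know concern other target problems. Fiorini and Pashkovich [9] treat formulations by uncapacitated flows. Grochow [10] excludes monotone projections from the permanent by means of extension complexity. Jia, Svensson, and Yuan [11] show that bipartite matching with a parity constraint needs exponentially large linear programs. These results do not exclude small reductions to nonbipartite matching, which itself needs exponentially large linear programs [12]. Gurjar et al. [13] rule out local planarizing gadgets for matching, whereas we assume no locality. Our tools are the integral dual solutions [14, 15] and laminar families of tight cuts [16, 17] of matching theory. The final count is a rectangle argument of the kind brought to polyhedral questions by Yannakakis [18].

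Section 2 defines the reductions, and Section 3 constructs the hard graphs. In Section 4 we show that the associated graph must split along a few matching edges. Section 5 turns this into a size bound. Grids, the torus, nonnegative weights and parity-constrained matchings are treated in Section 6.

## 2 Preliminaries

We identify edge sets with their incidence vectors. For a node set $S$, the *cut* $\delta(S)$ consists of the edges with exactly one end in $S$. It is an *$s$-$t$ cut* if $S$ contains exactly one of $s$ and $t$. For weights of arbitrary sign, minimizing and maximizing are equivalent.

Let $H=(W,D)$ be a nonempty graph with a perfect matching, possibly with parallel edges. We write $D[S]$ for the edges inside $S$ and $\mathrm{PM}(H)$ for the convex hull of the perfect matchings. Consider a triple $(H,\Phi,\pi)$, where $\Phi$ is a nonempty face of $\mathrm{PM}(H)$ and $\pi(y)=Ay+b$ maps $\mathbb R^D$ to $\mathbb R^E$, with $A$ and $b$ integral. Its *size* is $|D|$. The perfect matchings in $\Phi$ are called *admissible*. Optimizing $w^T\pi(M)$ over them is a matching problem with edge weights $A^Tw$. The face accounts for constructions that add large constant penalties.

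Let $\mathcal F\subseteq\{0,1\}^E$. A *reduction* for $\mathcal F$ is a finite collection of triples such that, for every $w\in\mathbb R^E$, the best of their optimum values equals the optimum of $w$ over $\mathcal F$. We denote the least total size of a reduction by $\mu(\mathcal F)$.

A triple is a *model* for $\mathcal F$ if $\pi(M)\in\mathcal F$ for all admissible $M$. It *produces* these vectors. In a reduction, the images of all admissible matchings have the same convex hull as $\mathcal F$, and the only integer points of that hull are the members of $\mathcal F$. Hence a reduction is the same as a collection of models that together produce all of $\mathcal F$. The construction of [4] is a single model producing all cuts of a planar graph.

**Alternating cycles.** Let $M$ be admissible in a model. An $M$-alternating cycle $C$ is *admissible* if $M\triangle C$ is. It *flips* $e\in E$ if $\pi(M\triangle C)_e\ne\pi(M)_e$. As $\Phi$ is a face, two perfect matchings are admissible whenever their sum equals the sum of two admissible ones. Thus node-disjoint admissible cycles can be switched together. They flip disjoint sets, since no coordinate can change by two. If $M'$ is also admissible, all cycles of $M\triangle M'$ are admissible, and the sets they flip partition $\pi(M)\triangle\pi(M')$.

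**Decompositions.** We replace every edge of $H$ by a path of three edges. This changes $\mathrm{PM}(H)$ by an integral affine isomorphism and triples the size. From now on $H$ is the subdivided graph and $N=|D|$. For $S\subseteq W$ put
$$\sigma_S(y)=\tfrac12\big(y(\delta(S))-(|S|\bmod 2)\big).$$
Then $\sigma_S=\sigma_{W\setminus S}$, and $\sigma_S(M)=\lfloor |M\cap\delta(S)|/2\rfloor$ for each perfect matching $M$.

**Lemma 1.** *Let $\varphi$ be an integral affine function whose minimum over $\Phi$ is zero. Then $\varphi=\sum_S\beta_S\sigma_S$ on $\Phi$, with at most $N$ terms and positive integers $\beta_S$.*

*Proof.* We first work in the graph before subdivision. By Edmonds' description of the polytope [14], $\Phi$ is the zero set of a sum $\rho$ of functions of the forms $y_h$ and $\sigma_S=(|S|-1)/2-y(D[S])$ with $|S|$ odd. For a large integer $\gamma$, the function $\varphi+\gamma\rho$ has minimum zero over all perfect matchings.

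Cunningham and Marsh [15] proved that, for integer weights, the dual of Edmonds' linear program for maximum-weight matching has an integral optimum whose odd sets form a laminar family. As weights, take a large integer minus the coefficients of $\varphi+\gamma\rho$, so that optimum matchings are perfect. The dual solution and its reduced costs express $\varphi+\gamma\rho$ on the perfect matchings as a nonnegative integer combination of at most $N/3$ functions $y_h$ and at most $N/3$ functions $\sigma_S$.

After subdivision, $y_h=\sigma_{\{v,v'\}}$ for the two new nodes $v,v'$ on $h$. Each odd set $S$ is extended by the new nodes on its inner edges. □

For each such $\varphi$ we fix one *decomposition* as in Lemma 1. We also need the following known fact. It holds because a maximal laminar family of tight odd cuts spans all tight odd cuts of a face, see [16] and [17, Lemma 2.2].

**Lemma 2.** *For every nonempty face $\Psi$ of $\mathrm{PM}(H)$ there is a laminar family $\mathcal L$ of node sets, containing all singletons, with two properties. Every perfect matching in $\Psi$ has exactly one edge in $\delta(T)$ for each $T\in\mathcal L$. Every linear function that is constant on $\Psi$ agrees, on the edges of these matchings, with a linear combination of the cuts $\delta(T)$, $T\in\mathcal L$.*

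## 3 The Construction

Let $L\ge48$ and $q=\lfloor L/16\rfloor$. The planar graph $G_L$ consists of a cylindrical grid and two further nodes $s,t$. The grid nodes are the pairs $(c,r)$ with column $c\in\{1,\dots,3L\}$ and row $r\in\mathbb Z_{2L}$. *Grid edges* join $(c,r)$ to $(c,r+1)$ and, for $c<3L$, to $(c+1,r)$. Node $s$ is adjacent to the whole first column and $t$ to the whole last column. The faces avoiding $s$ and $t$ are called *squares*. An $s$-$t$ cut is given by choosing a side for each grid node.

We pair the rows into $L$ disjoint *ladders*, each with a lower row $2j$ and an upper row $2j+1$. Let $Y$ be the set of the $3L$ *rungs* of a ladder, i.e. the edges between its two rows. Let $Y_1,Y_2,Y_3$ be the first, middle and last $L$ of them. The ladder has four paths, its *rails*:

- $R_s$ consists of $s$ and the lower row in columns $1,\dots,L$;
- $R'$ is the upper row in columns $1,\dots,2L$;
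- $R''$ is the lower row in columns $L+1,\dots,3L$;
- $R_t$ consists of the upper row in columns $2L+1,\dots,3L$ and $t$.

Any rungs $g_1\in Y_1$, $g_2\in Y_2$, $g_3\in Y_3$ form, together with rail edges, a unique $s$-$t$ path. We call it a *route*. There are $L^4$ routes in total.

Fix a model for the $s$-$t$ cuts of $G_L$. For each cut $x$ it produces, fix an admissible $M_x$ with $\pi(M_x)=x$. We call $x$ *flexible* at a ladder if, for each $k\in\{1,2,3\}$, the model produces a cut that agrees with $x$ on the rails and on $Y_k$ and differs from $x$ on all other rungs. Nothing is required outside the ladder.

Given $x$ and a ladder, a set $U\subseteq W$ *owns* an edge $e$ of $G_L$ if some admissible $M_x$-alternating cycle inside $U$ flips $e$. We call $U$ *heavy* if it owns all but at most $q$ rungs. Supersets of heavy sets are heavy, and single nodes are not heavy. Disjoint sets own no common edge, so any two heavy sets intersect.

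### 3.1 Example

Figure 1 shows the rails and rungs of a ladder, drawn for $L=2$.

```
                 R'           R_t
           o---o---o---o   o---o---t
           |   |   |   |   |   |
       s---o---o   o---o---o---o
          R_s           R''

rungs:      Y_1     Y_2     Y_3
```

**Fig. 1.** A ladder. A route changes rows once in each of $Y_1,Y_2,Y_3$.

Changing the side of every node in $R'$ flips the rungs $Y_1\cup Y_2$. Doing so for $R''$ flips $Y_2\cup Y_3$, and doing both flips $Y_1\cup Y_3$. As $s$ and $t$ stay put, these are the only nonempty sets of rungs on which two $s$-$t$ cuts can differ while agreeing on the rails.

## 4 Splitting the Associated Graph

Let $x$ be flexible at a ladder, and write $M=M_0=M_x$. In this section, we find a partition of $W$ that has no heavy cell, is crossed by few edges of $M$, and belongs to a short list.

Certain partitions, each crossed by at most 192 edges of $M$, will be declared *basic* along the way. A *witness* is a common refinement of at most 13 basic partitions that has no heavy cell. We stop as soon as a witness exists, and we show that this must happen. Until then, every basic partition has a unique heavy cell, whose complement we call *light*. The heavy cell of a refinement lies in the heavy cell of each partition refined. Therefore,

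$$\text{the complement of a union of at most 13 light sets is heavy.}\tag{1}$$

**Three cycles.** For each $k$, flexibility provides an admissible matching. Each cycle in its symmetric difference with $M$ flips no rail edge and no rung of $Y_k$. By Section 3.1, it flips all of $Y\setminus Y_k$ or no rung at all. Hence a single admissible cycle $C_k$ flips exactly the rungs $Y\setminus Y_k$ and no rail edge. Put $M_k=M\triangle C_k$.

**Locating the rungs.** For $S\subseteq W$, a *visit* of $C_k$ to $S$ is a maximal subpath of $C_k$ inside $S$. There are no visits if $C_k$ lies entirely in $S$. A visit is bounded by two edges of $\delta(S)$. Its *value* is the number of these edges that belong to $M$, minus one. The values add up to $\sigma_S(M)-\sigma_S(M_k)$. If $\sigma_S(M_k)=0$, then $M_k$ has at most one edge in $\delta(S)$, so no value is negative.

For a rung or rail edge $e$, let $\Delta_e(y)=\pi(y)_e$ if $x_e=0$, and $\Delta_e(y)=1-\pi(y)_e$ otherwise. For a rung $e$, the function $1-\Delta_e$ has minimum zero on $\Phi$ and value one at $M$. Its decomposition thus has exactly one set $S_e$ with $\sigma_{S_e}(M)>0$. This set has coefficient one, and $\sigma_{S_e}(M)=1$. We declare $\{S_e,W\setminus S_e\}$ basic and take $S_e$ to be its light side.

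If $e\notin Y_k$, then $1-\Delta_e$ vanishes at $M_k$. So exactly one visit of $C_k$ to $S_e$ has value one. We call it the *arc* of $e$ on $C_k$. All other visits to sets of this decomposition have value zero.

An admissible cycle that avoids the arc leaves both bounding edges in the matching. It keeps $\sigma_{S_e}$ positive and cannot flip $e$. Counting one arc for each of the $2L$ rungs in $Y\setminus Y_k$, we conclude that

$$\text{a heavy set meets all but at most $q$ of the arcs on }C_k.\tag{2}$$

**Choosing a route.** The arcs meeting a given arc $I$ are covered by three arcs: $I$ itself and the two that reach farthest beyond its ends. They therefore lie in three light sets. By (1) and (2), there are at most $q$ of them, including $I$.

Call two arcs *far apart* if they are disjoint and each of the two gaps between them contains more than $q$ arcs. Order the arcs disjoint from $I$ by their first node along the path $C_k-I$. Suppose $I'$ has at least $2q$ predecessors and $2q$ successors. At most $q-1$ of these meet $I'$, so $I$ and $I'$ are far apart. Thus at most $5q$ arcs fail to be far apart from $I$.

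Choose $g_i\in Y_i$ independently and uniformly. As $3\cdot5q/L<1$, there is a choice for which the arcs of $g_i$ and $g_j$ are far apart on $C_k$ whenever $\{i,j,k\}=\{1,2,3\}$. Let $X$ be the resulting route.

**Three equations.** For $i=1,2,3$ define
$$u_i=1-\Delta_{g_i},\qquad f_i=\sum_{e\in X\setminus\{g_i\}}\Delta_e-\Delta_{g_i}.$$
Two $s$-$t$ cuts differ on an even number of edges of $X$, so $f_i\ge0$ on $\Phi$. Among $M_0,\dots,M_3$, the function $u_i$ is one at $M_0$ and $M_i$, the function $f_i$ is two at $M_i$, and all other values are zero.

Let $\mathcal S$ consist of the sets $S$ in the decompositions of these six functions for which $\sigma_S$ is positive at one of the four matchings. Each function sums to two over the four matchings. Hence $|\mathcal S|\le12$, and the four matchings together have at most eight edges in each $\delta(S)$. Let $J$ be the set of all these edges, so $|J|\le96$. For $S\in\mathcal S$ we declare $\{S,W\setminus S\}$ basic and take $S$ to be its light side.

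Let $\Psi$ be the face of $\Phi$ given by the following conditions:

- $\Delta_e=0$ for $e\in X\setminus\{g_1,g_2,g_3\}$;
- $\sigma_S=0$ for all remaining sets in the six decompositions;
- $y_h=0$ for $h\in\delta(S)\setminus J$ and $S\in\mathcal S$.

It contains $M_0,\dots,M_3$. If $\varphi=\sum\beta_S\sigma_S$ is one of the six functions, then on $\Psi$ it differs by a constant from the linear function
$$\hat\varphi(y)=\tfrac12\sum_{S\in\mathcal S}\beta_S\,y(\delta(S)\cap J).$$
Moreover, $f_i=1+u_i-u_j-u_k$ on $\Psi$, where $\{i,j,k\}=\{1,2,3\}$. So the three functions
$$\ell_i=\hat u_i-\hat u_j-\hat u_k-\hat f_i$$
are constant on $\Psi$. Let $\ell(h)\in\mathbb R^3$ collect their coefficients at the edge $h$. It is zero outside $J$. Lemma 2 gives a laminar family $\mathcal L$ and vectors $\lambda_T\in\mathbb R^3$ with
$$\ell(h)=\sum_{T\in\mathcal L:\;h\in\delta(T)}\lambda_T\qquad\text{for all }h\in M_0\cup\dots\cup M_3 .$$
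We choose $\mathcal L$ and $\lambda$ from $\Psi$ and $\ell$ by a fixed rule.

**Blocks.** Declare $\{T,W\setminus T\}$ basic for every $T\in\mathcal L$. The heavy members of $\mathcal L$ form a chain that is closed under taking supersets in $\mathcal L$. Replace them by their complements, adding coefficients if a set then occurs twice. The family stays laminar, its cuts are unchanged, and all its members are light. It still contains the singletons, so its maximal members partition $W$. We call them *blocks*.

For a block $B$ and an edge $h\in\delta(B)$ put
$$p(B)=\sum_{T\subseteq B}\lambda_T,\qquad \ell_B(h)=\sum_{T\subseteq B:\;h\in\delta(T)}\lambda_T .$$
An edge $h$ of the four matchings that joins blocks $B$ and $B'$ satisfies $\ell(h)=\ell_B(h)+\ell_{B'}(h)$. Each $M_k$ crosses each $\delta(T)$ exactly once. So if $h$ is the edge of $M_k$ leaving $B$, then
$$p(B)=\ell_B(h)+\ell(M_k\cap D[B]).\tag{3}$$

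A block is *clean* if it contains no end of an edge in $J$. For a clean block, (3) reads $p(B)=\ell_B(h)$. Hence $p(B')=-p(B)$ whenever an edge of $M$ joins two clean blocks $B$ and $B'$.

Our last basic partition groups the clean blocks by the value of $p$ up to sign, and has every other block as a cell of its own. At most 192 blocks are not clean, so at most 192 edges of $M$ cross this partition. Its heavy cell is not a single block, as blocks are light. It therefore consists of the clean blocks with $p(B)=\pm z$, for one vector $z\in\mathbb R^3$. Let $\Gamma$ be this cell minus all sets in $\mathcal S$. By (1), $\Gamma$ is heavy.

**The contradiction.** By (2), $\Gamma$ contains nodes $v$ and $v'$ in the two different gaps between the arcs of $g_1$ and $g_2$ on $C_3$. Let $P$ be the $v$-$v'$ subpath of $C_3$ that contains the arc of $g_1$. For a function $a$ on edges, write $a[P]=a(P\cap M)-a(P\setminus M)$. We evaluate $\ell[P]$ in two ways.

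First, both ends of $P$ lie outside each $S\in\mathcal S$, and $P\cap\delta(S)\subseteq J$. So the term of $S$ in $\hat\varphi[P]$ is $\beta_S$ times the total value of the visits to $S$ that lie on $P$. This gives $\hat u_1[P]=1$ and $\hat u_2[P]=0$. The functions $f_1,f_2$ vanish at both $M$ and $M_3$. All visits to their sets thus have value zero, and $\hat f_1[P]=\hat f_2[P]=0$. It follows that
$$\ell_1[P]-\ell_2[P]=2\hat u_1[P]-2\hat u_2[P]-\hat f_1[P]+\hat f_2[P]=2.\tag{4}$$

Second, $C_3$ crosses the boundary of a block either not at all, or in one edge of $M$ and one of $M_3$. If $v$ and $v'$ were in the same block, then $P$ or the complementary path would lie inside that clean block. Since $\ell[C_3]=\ell(M)-\ell(M_3)=0$, this would give $\ell[P]=0$, against (4).

So $P$ has two different end blocks. Split $\ell(h)$ into $\ell_B(h)+\ell_{B'}(h)$ on the edges between blocks, and collect the terms of $\ell[P]$ block by block. A block that $P$ passes through contributes $p(B)-p(B)=0$, by (3) for $M$ and $M_3$. The two end blocks are clean and contribute $\pm z$ each. Thus $\ell[P]\in\{0,2z,-2z\}$, and (4) yields $|z_1-z_2|=1$.

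The same argument applies to $C_1$ and $C_2$, with the same vector $z$. Then
$$|z_1-z_2|=|z_2-z_3|=|z_1-z_3|=1,$$
which no three real numbers satisfy. Hence a witness exists.

**Listing the witnesses.** If we stopped before choosing a route, let $X$ be any route of the ladder. Suppose only $X$ and the restriction $x|_X$ are known.

The sets $S_e$ and the members of $\mathcal S$ come from the decompositions of the $6L+3$ known functions $\pi_e$, $1-\pi_e$ ($e\in Y$) and $f_1,f_2,f_3$. The pair $(\mathcal S,J)$ has $N^{O(1)}$ possible values. It determines $\Psi$ and $\ell$, and hence $\mathcal L$ and $\lambda$. The family $\mathcal L$ has at most $2|W|\le4N$ members, and its smallest heavy member, if any, determines the last basic partition. So there are $(LN)^{O(1)}$ candidates for a basic partition, and likewise for a witness. As $13\cdot192=2496$, we have proved the following.

**Theorem 1.** *Fix a model for the $s$-$t$ cuts of $G_L$. For every route $X$ and every $\xi\in\{0,1\}^X$ there is a list $\mathcal K(X,\xi)$ of $(LN)^{O(1)}$ partitions of $W$ with the following property. If $x$ is flexible at a ladder, then for some route $X$ of that ladder, some partition in $\mathcal K(X,x|_X)$ has no heavy cell and is crossed by at most 2496 edges of $M_x$.*

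## 5 Size Analysis

We now bound the fraction of all $s$-$t$ cuts that the model produces.

**Cuts that are nowhere flexible.** A *pattern* assigns sides to the nodes in the two rows of a ladder. It is *seen* if it occurs in a produced cut. Changing sides on $R'$, on $R''$ or on both divides the patterns into classes of four. If a produced cut is not flexible at the ladder, its pattern is seen but another pattern of its class is not. At most three quarters of the patterns are of this kind. The ladders have disjoint rows, so the produced cuts that are nowhere flexible make up a fraction of at most $(3/4)^L$.

**Cuts with a given witness.** Fix a route $X$, a restriction $\xi$ of an $s$-$t$ cut to $X$, a partition $\mathcal P$ of $W$, and a set $K\subseteq D$. Let $\mathcal M$ be the set of admissible matchings whose edges between different cells are exactly $K$. Suppose $\mathcal M$ contains some $M_x$ for which $\mathcal P$ has no heavy cell, with respect to the ladder of $X$.

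For $M,M'\in\mathcal M$ and a cell $U$, form the *hybrid* that follows $M'$ inside $U$ and $M$ elsewhere. It lies in $\mathcal M$, because it and the opposite hybrid sum to $M+M'$.

On $\mathcal M$, each coordinate $\pi_e$ is a constant plus one term for each cell. If the term of $U$ is not constant, then a hybrid shows that $U$ owns $e$ with respect to $M_x$. This happens for at most one cell $U$, and we then give $e$ the *colour* $U$. Every other edge of $G_L$ is constant on $\mathcal M$ and receives a colour of its own.

The cut of the hybrid equals $\pi(M')$ on the edges of colour $U$ and $\pi(M)$ elsewhere. Every cut contains an even number of edges of each square. Consequently, for each square and each colour,

$$\text{the number of cut edges of that colour in the square has constant parity on }\mathcal M.\tag{5}$$

Call a grid node outside $X$ *mixed* if its grid edges do not all have the same colour. We claim that at least $q-2$ nodes are mixed. Otherwise, some row outside the ladder has no mixed node, so all grid edges at this row have one colour. Consider a column that contains no mixed node and none of the three rungs of $X$. It has exactly one node on $X$. Its other nodes form a path that meets the chosen row and contains an end of the column's rung. That rung therefore has the colour of the row. So all but at most $3+(q-3)$ rungs share a colour. This colour is a heavy cell, a contradiction.

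This step is where the position of $s$ and $t$ matters. The two sides of a route are connected around the cylinder, whereas a cycle would separate the plane.

At a mixed node $v$, some square has two differently coloured edges incident with $v$. For one of these colours, (5) is a linear equation over $\mathrm{GF}(2)$ in the sides of the square's nodes, and the side of $v$ occurs in it. At least a quarter of the mixed nodes agree in the parities of both coordinates, and no two of these lie on a common square. Each of their equations thus has a variable that occurs in none of the others and is not fixed by $\xi$. Among the $s$-$t$ cuts extending $\xi$, those in $\pi(\mathcal M)$ therefore make up a fraction of at most $2^{-(q-2)/4}\le2\cdot2^{-L/64}$.

**Summation.** For each route $X$, we sum this bound over $\mathcal P\in\mathcal K(X,\xi)$ and over the sets $K$ with at most 2496 edges, and average over $\xi$. By Theorem 1, the total fraction of produced cuts is at most
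$$(3/4)^L+L^4\,(LN)^{O(1)}\,(N+1)^{2496}\cdot2\cdot2^{-L/64}.$$
If the model had size $N_0=N/3$ before subdivision, this is at most $(LN_0)^\kappa2^{-L/64}$ for an absolute constant $\kappa\ge1$. If models of sizes $N_1,N_2,\dots$ together produce all $s$-$t$ cuts, then
$$2^{L/64}\le\sum_i(LN_i)^\kappa\le\Big(L\sum_iN_i\Big)^\kappa .$$
This gives our main result.

**Theorem 2.** *There is a constant $\kappa$ such that, for $L\ge48$, a model of size $N_0$ for the $s$-$t$ cuts of $G_L$ produces a fraction of at most $(LN_0)^\kappa\,2^{-L/64}$ of them. Every reduction for these cuts has total size $2^{\Omega(L)}$, while $G_L$ has $6L^2+2$ nodes.*

## 6 Problem variants

The quantity $\mu$ does not increase when we pass to a minor, keeping $s$ and $t$ distinct if they are specified. To delete an edge $e$, drop its coordinate. To contract it, first restrict each model to the face $\pi_e=0$, discarding those that become empty.

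**Distant terminals.** The *face distance* of $s$ and $t$ in a plane graph is the least $d$ for which there are nodes $s=v_0,v_1,\dots,v_d=t$ such that consecutive ones share a face. Corollary 2 of [4] is the case $d=1$.

**Theorem 3.** *Let $G$ be a simple connected plane graph with $n\ge3$ nodes, let $s\neq t$ have face distance $d$, and let $\mathcal F$ be the family of $s$-$t$ cuts. Then $\mu(\mathcal F)\le15n\,2^{d-1}$. If $G$ is a square grid, then $\mu(\mathcal F)=2^{\Theta(d+\log n)}$.*

*Proof.* A shortest sequence uses $d$ different faces. We can therefore add the missing edges $v_{i-1}v_i$, with weight zero, and keep the graph planar. A cut separates $s$ from $t$ exactly when it contains an odd number of these $d$ edges. For each of the $2^{d-1}$ odd subsets, take the model of [4] and restrict it to the corresponding face. This gives the upper bound.

There are $2^{n-2}$ cuts in $\mathcal F$, and a model of size $N_0\geq 1$ produces at most $2^{N_0}$ of them. Hence $\mu(\mathcal F)\ge n-2$. It remains to prove $\mu(\mathcal F)\ge2^{\Omega(d)}$ for grids and large $d$.

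Measure distances in the maximum norm. Then $s$ and $t$ are at distance at least $d$. Because of the outer face, one of them, say $s$, is at distance at least $(d-1)/2$ from the boundary. Put $L=\lfloor(d-3)/8\rfloor$. Contract the nodes at distance at most $L$ from $s$ into $s$, and those at distance more than $4L$ into $t$. Both sets are connected. Between them lie $3L$ concentric cycles, crossed by $2L$ disjoint horizontal paths. So $G_L$ is a minor, and Theorem 2 applies. □

**Periodic boundary conditions.** On the torus, the obstruction is present without any prescribed nodes.

**Corollary 1.** *The family of all cuts of the $m\times m$ toroidal grid has $\mu=2^{\Theta(m)}$.*

*Proof.* Let $L=\lfloor(m-1)/3\rfloor$. The grid has the $(3L+1)\times2L$ toroidal grid as a minor. Contracting one column gives $G_L$ with $s$ and $t$ identified. The cuts of this graph become the $s$-$t$ cuts of $G_L$ when $x_e$ is replaced by $1-x_e$ on the edges at $t$. This proves the lower bound.

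For the upper bound, enumerate the at most $2^{2m}$ restrictions of a cut to one row and one column. Cutting the torus open along them leaves a planar grid with prescribed boundary edges. For this grid, [4] gives a model of size $O(m^2)$. □

**Nonnegative weights.** In constructions such as [2], the associated graph depends on the signs of the weights. This freedom does not remove the exponential bound. Let $G_L^+$ be the planar graph obtained from $G_L$ by adding, for each edge $e=uv$, a new node $o_e$ adjacent to $u$ and $v$.

**Corollary 2.** *A collection of triples that returns the maximum weight of an $s$-$t$ cut in $G_L^+$ for all nonnegative weights has total size $2^{\Omega(L)}$.*

*Proof.* Let $w^0$ give weight two to each edge $uo_e$ and weight one to all other edges. The $w^0$-maximum $s$-$t$ cuts are those containing every $uo_e$. They restrict to all $s$-$t$ cuts of $G_L$.

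Let $Q$ be the convex hull of the $s$-$t$ cuts of $G_L^+$, and $Q'$ that of the images of all admissible matchings. For every $w'$ and small $\varepsilon>0$, the weights $w^0+\varepsilon w'$ are nonnegative and thus have the same maximum over $Q$ and $Q'$. So the $w^0$-maximum faces of $Q$ and $Q'$ coincide. Restrict each triple to the matchings attaining this maximum, discard the empty ones, and drop the new coordinates. The result is a reduction for the $s$-$t$ cuts of $G_L$. □

**Matchings with a parity constraint.** Finally, the matching problem itself cannot absorb a single parity condition by a small reduction of our kind.

**Corollary 3.** *For infinitely many $n$ there is an $n$-node graph of maximum degree four, with some edges coloured red, whose perfect matchings with an odd number of red edges form a family with $\mu=2^{\Omega(\sqrt n)}$.*

*Proof.* Take the expanded dual of $G_L$ from [4]. It has $O(L^2)$ nodes and maximum degree four. Colour red the edges that represent one $s$-$t$ path. A coordinate projection maps the perfect matchings with an odd number of red edges onto the $s$-$t$ cuts of $G_L$. Now apply Theorem 2. □

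## 7 Conclusion

Among integer-linear reductions to perfect matching on fixed graphs, the common-face condition of Liers and Pardella can be relaxed to logarithmic face distance at polynomial cost. On square grids it cannot be relaxed further. Prescribing periodic boundary conditions costs size exponential in the side length.

Our constants are poor, so the bounds are asymptotic. They do not apply to algorithms that choose matching instances adaptively, and they do not settle the complexity of planar $s$-$t$ MAX-CUT with arbitrary weights. The proof uses the integrality of $A$, and we do not know whether Theorem 2 extends to real coefficients.

## References

1. Hadlock, F.: Finding a maximum cut of a planar graph in polynomial time. SIAM J. Comput. **4**(3) (1975) 221–225
2. Barahona, F.: On the computational complexity of Ising spin glass models. J. Phys. A **15** (1982) 3241–3253
3. Shih, W.K., Wu, S., Kuo, Y.S.: Unifying maximum cut and minimum cut of a planar graph. IEEE Trans. Comput. **39**(5) (1990) 694–697
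4. Liers, F., Pardella, G.: A simple max-cut algorithm for planar graphs. Technical report zaik2008-579, Universität zu Köln (2008)
5. Kasteleyn, P.W.: Dimer statistics and phase transitions. J. Math. Phys. **4**(2) (1963) 287–293
6. Thomas, C.K., Middleton, A.A.: Matching Kasteleyn cities for spin glass ground states. Phys. Rev. B **76** (2007) 220406
7. Glass, M., Feder, M.: Maximum cut algorithms and upper bounds for planar and toroidal graphs. arXiv:2606.28478 (2026)
8. Galluccio, A., Loebl, M., Vondrák, J.: Optimization via enumeration: a new algorithm for the Max Cut problem. Math. Program. **90** (2001) 273–290
9. Fiorini, S., Pashkovich, K.: Uncapacitated flow-based extended formulations. arXiv:1306.3119 (2013)
10. Grochow, J.A.: Monotone projection lower bounds from extended formulation lower bounds. arXiv:1510.08417 (2015)
11. Jia, X., Svensson, O., Yuan, W.: The exact bipartite matching polytope has exponential extension complexity. arXiv:2211.09106 (2022)
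12. Rothvoss, T.: The matching polytope has exponential extension complexity. J. ACM **64**(6) (2017)
13. Gurjar, R., Korwar, A., Messner, J., Straub, S., Thierauf, T.: Planarizing gadgets for perfect matching do not exist. ACM Trans. Comput. Theory **8**(4) (2016)
14. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Nat. Bur. Standards **69B** (1965) 125–130
15. Cunningham, W.H., Marsh, A.B.: A primal algorithm for optimum matching. Math. Programming Study **8** (1978) 50–72
16. Edmonds, J., Lovász, L., Pulleyblank, W.R.: Brick decompositions and the matching rank of graphs. Combinatorica **2** (1982) 247–274
17. Svensson, O., Tarnawski, J.: The matching problem in general graphs is in quasi-NC. arXiv:1704.01929 (2017)
18. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. **43** (1991) 441–466
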